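\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\def\G{{\mathcal G}}
\def\E{{\mathcal E}}
\def\A{{\mathcal A}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\MP{\text{MP}}
\def\CL{\MP^{\rm cl}}

\title{Cycles of cliques in higher-order graphical models\\ and their Chv\'atal rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the clique LP for inference in a binary graphical model whose cliques form a cycle, and ask how many rounds of Chv\'atal--Gomory cuts make it exact. Let $N$ be the number of its inequalities. Define the width of the cycle as the least number of nodes shared by two consecutive cliques, not counting nodes that lie in all cliques. At width one, which includes the lifted cycles of cliques of Khajavirad and Wang, one round suffices. For every fixed width, we prove that $O(N^{3/2})$ rounds suffice. We then construct cycles of width two, with cliques of size $O(\log N)$, that need $\Omega((N/\log N)^{3/2})$ rounds, so the exponent $3/2$ is exact. With cliques of at most $20$ nodes we obtain a lower bound of $\Omega(N^{4/3})$. Both lower bounds persist after adding any valid inequalities with integer coefficients of absolute value at most $2^{\sqrt N}$.
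\end{abstract}

\section{Introduction}

Inference in a higher-order undirected graphical model (UGM) with binary labels amounts to maximizing a sum of functions, one for each maximal clique of a graph. If the cliques are arranged in a tree, a simple linear program (LP) solves the problem. The next case is a single cycle of cliques. In~\cite{KW}, Khajavirad and Wang describe the convex hull for one family of such cycles, and use the resulting inequalities in image restoration and decoding. In this paper we study how far a description of this kind can be extended to other cycles.

\paragraph{The clique relaxation.}
Let $C_1,\dots,C_m$ be the cliques and let $V$ be their union. Let $\G=(V,\E)$ be the hypergraph whose edges are all subsets of cliques with at least two nodes. The \emph{multilinear polytope} of $\G$ is
$$
\MP(\G)={\rm conv}\Big\{z\in\{0,1\}^{V\cup\E}: z_p=\prod_{v\in p}z_v,\ \forall p\in\E\Big\}.
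$$
For an assignment $e\in\{0,1\}^{C_i}$, expand the product $\prod_{v:e_v=1}z_v\prod_{v:e_v=0}(1-z_v)$ and replace each monomial by its variable $z_p$. This gives an affine function $x_e(z)$. The \emph{clique relaxation} $\CL(\G)$ is defined by the inequalities $x_e(z)\ge0$. We refer to their number $N:=\sum_i2^{|C_i|}$ as the \emph{size} of the model. Note that $|V\cup\E|\le N$.

\paragraph{Cycles of cliques.}
We call $C_1,\dots,C_m$, $m\ge3$, a \emph{cycle of cliques} if, for every $p\subseteq V$, the indices $i$ with $p\subseteq C_i$ form a possibly empty interval modulo $m$. Define $Z:=\bigcap_iC_i$ and $S_i:=(C_i\cap C_{i+1})\setminus Z$, with indices modulo $m$. The \emph{width} of the cycle is $w:=\min_i|S_i|$, and we number the cliques so that $|S_0|=w$. The \emph{lifted cycles of cliques} treated in~\cite{KW} have $|Z|=1$ and $|S_i|=1$ for all $i$. Their multilinear polytope is obtained by adding the \emph{lifted odd-cycle inequalities} to $\CL(\G)$. These inequalities define the multi-clique LP of~\cite{KW}.

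\paragraph{Chv\'atal rank.}
Call an affine function \emph{integral} if its coefficients and its constant term are integers. Let $R$ be a rational polytope. If $g$ is integral and $g>-1$ on $R$, then $g\ge0$ is a \emph{Chv\'atal--Gomory (CG) cut} for $R$. Adding all CG cuts gives a rational polytope $R^{(1)}$~\cite{Sch}, and $r$ such rounds give $R^{(r)}$. For $R\supseteq\MP(\G)$, the \emph{Chv\'atal rank} of $R$ is the least $r$ with $R^{(r)}=\MP(\G)$, and is infinite if there is none.

\paragraph{Literature review.}
For a cycle in a first-order model, the convex hull is given by odd-cycle inequalities~\cite{Pad}, which are CG cuts~\cite{BCH}. In~\cite{DD}, the authors describe the multilinear polytope of a cycle hypergraph by inequalities of Chv\'atal rank at most two. In~\cite{DK}, the authors prove that the clique relaxation is exact only for $\alpha$-acyclic hypergraphs, and they obtain facets for cycles of length three that are again CG cuts.

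For arbitrary polytopes in $[0,1]^N$, the largest Chv\'atal rank is $\Theta(N^2)$. The lower bound is due to Rothvo\ss{} and Sanit\`a~\cite{RS}. The upper bound is due to Del Pia~\cite{DP}, improving on Eisenbrand and Schulz~\cite{ES}. We use the scaling idea of~\cite{ES}, and the method of~\cite{RS} of following a fractional point along a line.

A cycle of cliques can be viewed as a multicommodity flow problem. It is known that a few commodities can encode arbitrary linear systems~\cite{Itai,DO}, and our constructions borrow this idea. Such encodings produce facets with large coefficients, but at fixed width the usual argument from coefficient growth cannot give a superlinear rank. We know of no earlier superlinear lower bound or subquadratic upper bound for general cycles of cliques of width two.

\paragraph{Our contributions.}
We first extend the description of~\cite{KW} to all cycles of width one, where the Chv\'atal rank of $\CL(\G)$ is at most one (Proposition~\ref{prop:one}). Our main results concern larger widths.
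\begin{itemize}
\item For every fixed width, the Chv\'atal rank of $\CL(\G)$ is $O(N^{3/2})$ (Theorem~\ref{thm:upper}).
\item Some cycles of width two, with cliques of size $O(\log N)$, have rank $\Omega((N/\log N)^{3/2})$ (Theorem~\ref{thm:log}).
\item Some cycles of width two, with cliques of size at most $20$, have rank $\Omega(N^{4/3})$ and facets that need coefficients of size $2^{\Omega(N)}$ (Theorem~\ref{thm:bounded}).
\end{itemize}
The lower bounds hold for every relaxation defined by integral inequalities with coefficients of absolute value at most $2^{\sqrt N}$. This includes all five LPs of~\cite{KW}. In both constructions one pair of consecutive cliques shares two nodes and the other pairs share more; we do not claim that every cycle of width two has large rank. For cliques of bounded size, the exponent remains open between $4/3$ and $3/2$. The bounds concern descriptions in the variables $z$. Inference itself is easy at fixed width, by conditioning on $S_0$.

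\paragraph{Organization.}
In Section~\ref{sec:cycles} we express the two polytopes in terms of flows and treat width one. In Section~\ref{sec:upper} we prove the upper bound, and in Section~\ref{sec:lower} the lower bounds.

\section{Cycles of cliques and flows}\label{sec:cycles}

\subsection{The state graph}

The \emph{state graph} of a cycle of cliques is a directed graph with layers $0,\dots,m$. The \emph{states} of layer $i$ are the assignments of $C_i\cap C_{i+1}$. Thus the \emph{final} states, in layer $m$, are copies of the \emph{initial} states, in layer $0$. Each assignment $e$ of $C_i$ is an arc from its restriction in layer $i-1$ to its restriction in layer $i$. There are $N$ arcs and at most $2N$ states.

A \emph{route} is a directed path from layer $0$ to layer $m$. The values on $Z$ do not change along a route. A route is \emph{closed} if it ends at the copy of its initial state. Since the cliques containing a node form an interval, closed routes correspond bijectively to assignments of $V$. We identify paths with their incidence vectors.

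Let $\A$ be the affine space of vectors $x$, indexed by arcs, with three properties: flow is conserved in layers $1,\dots,m-1$; the outflow of each initial state equals the inflow of its copy; and the total outflow of layer $0$ is one.

\begin{lemma}\label{lem:flow}
The map $z\mapsto(x_e(z))_e$ is an affine bijection onto $\A$. It takes $\CL(\G)$ to $\{x\in\A:x\ge0\}$ and $\MP(\G)$ to the convex hull of the closed routes. The integral affine functions of $z$ are exactly the functions $g\cdot x$ with $g\in\Z^N$.
\end{lemma}
\begin{proof}
Fix an assignment of a set $p\subseteq C_i$. Summing $x_e(z)$ over its extensions to $C_i$ gives a function that does not depend on $i$, and equals one if $p=\emptyset$. Hence the image lies in $\A$. Conversely, given $x\in\A$ and $p\subseteq C_i$, let $z_p$ be the sum of $x_e$ over the assignments $e$ of $C_i$ that equal one on $p$. Consecutive cliques containing $p$ give the same sum, so all cliques containing $p$ do. The two maps are inverse to each other by inclusion--exclusion. Both have integer coefficients, and an integer constant can be added to $g\cdot x$ by adding it to all arcs of one clique. The statements follow.
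\end{proof}

Henceforth we pass freely between the coordinates $z$ and $x$.

\subsection{Cycles of width one}

Suppose that $S_0=\{u\}$, and fix an assignment $\zeta$ of $Z$. For $b\in\{0,1\}$, let $s_b$ be the initial state with values $\zeta$ on $Z$ and $b$ on $u$. Let $t_b$ be its copy and let $\omega_b(x)$ be its outflow. Consider a set $U$ of states with values $\zeta$ on $Z$ such that $s_0,t_1\in U$ and $s_1,t_0\notin U$. Denoting by $x^{\rm out}(U)$ the flow on the arcs leaving $U$, we associate with $\zeta$ and $U$ the inequality
\begin{equation}\label{cut}
x^{\rm out}(U)\ge\omega_0(x).
\end{equation}
For $Z=\emptyset$ these are instances of the cycle inequalities for non-binary variables in~\cite{SJ}.

\begin{prop}\label{prop:one}
For a cycle of cliques of width one, inequalities~\eqref{cut} are CG cuts for $\CL(\G)$, and adding them to $\CL(\G)$ gives $\MP(\G)$.
\end{prop}
\begin{proof}
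Let $x\in\CL(\G)$ and let $x^{\rm in}(U)$ be the flow entering $U$. Conservation gives $x^{\rm out}(U)-x^{\rm in}(U)=\omega_0-\omega_1$. Hence
$$
2\big(x^{\rm out}(U)-\omega_0\big)=x^{\rm out}(U)+x^{\rm in}(U)-\omega_0-\omega_1\ge-1,
$$
and~\eqref{cut} is a CG cut.

Now let $x$ satisfy all inequalities~\eqref{cut}. Fix $\zeta$, and regard $x$ as capacities on the part of the state graph with values $\zeta$ on $Z$. No arc enters $s_1$ and no arc leaves $t_1$. So some minimum $s_0$--$t_0$ cut has $t_1$, but not $s_1$, on its source side. By~\eqref{cut}, there is a flow of value $\omega_0$ from $s_0$ to $t_0$ within the capacities. What remains of $x$ on this part is a flow from $s_1$ to $t_1$. Both flows decompose into closed routes, so $x\in\MP(\G)$.
\end{proof}

\section{The upper bound}\label{sec:upper}

The main step is to round real arc lengths to integers with an additive loss of $O(\sqrt N)$. Rounding each arc separately would only bound the loss by $m$.

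\subsection{Monotone routes}

Suppose that each state $v$ has a point $\pi(v)\in\R^q$. We refer to the $q$ coordinates as \emph{colors}. A move from $y$ to $y'$ in $\R^q$ is \emph{$c$-monotone} if $y'_c-y_c\ge y'_d-y_d$ for all $d$. An arc $uv$ is $c$-monotone if the move from $\pi(u)$ to $\pi(v)$ is. A \emph{route of color $c$} is a route, labeled with $c$, all of whose arcs are $c$-monotone. Given a family of routes, the \emph{load} of an arc is the number of routes that use it.

The next lemma is related to the count of branching events between pairs of shortest paths in~\cite{CE}. Here, however, two routes may separate and rejoin many times.

\begin{lemma}\label{lem:label}
Consider $n$ colored routes, with repetitions allowed. There are a set $K$ of arcs of total load at most $(2+4q^22^q)n^2$ and a color $a(v)$ for each state $v$ with the following property. Every arc $uv\notin K$ of positive load satisfies $a(u)=a(v)$ and is $a(u)$-monotone.
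\end{lemma}
\begin{proof}
We refer to layers as times, and write $D_{cd}:=\pi_c-\pi_d$. For $c\ne d$, the function $D_{cd}$ is nondecreasing along routes of color $c$ and nonincreasing along routes of color $d$. Two such routes \emph{touch} at time $t$ if they have the same value of $D_{cd}$ at time $t$. If they touch at two times, then $D_{cd}$ is constant on both routes between these times. In particular, they touch at no more than one value.

A route $Q$ of color $c$ is \emph{$d$-tied} at a state if its value of $D_{cd}$ there is one at which $Q$ touches, at some time, a route of color $d$. Otherwise it is \emph{$d$-free} there. For each $Q$ there are at most $n$ pairs $(d,\text{value})$ at which it is tied.

\medskip\noindent\emph{Marking arcs.}
Each route $Q$, of color $c$, marks some of its arcs by two rules. By the first rule, $Q$ marks an arc if, for some $d$, the value of $D_{cd}$ changes along the arc and $Q$ is $d$-tied at one of its ends. This gives at most $2n$ marks.

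The second rule is applied for each set $S\ni c$ of colors and each ordered pair $a\neq b$ in $S$. The \emph{position} of a state is the list of its values $D_{dd'}$, $d,d'\in S$. Fix a position $\Phi$. Call a time \emph{red} if, at that time, some route of color $a$ is in position $\Phi$ and is $b$-free. Call it \emph{blue} if some route of color $b$ is in position $\Phi$. No time is both. A red or blue time is a \emph{switch} of $\Phi$ if the last earlier time that is red or blue exists and is of the other kind. The route $Q$ marks its arc from time $t-1$ to time $t$ if it has the same position $\Phi$ at both ends, it is $d$-tied there for all $d\in S\setminus\{c\}$, and $t$ is a switch of $\Phi$.

\medskip\noindent\emph{Counting marks.}
We claim that for fixed $S,a,b$ the second rule gives $Q$ at most $4n$ marks. If $c=b$ it gives none, since $t-1$ and $t$ would both be blue. Let $c\ne b$. By monotonicity, $Q$ occupies each position during an interval of times. It has marks in at most $n$ positions, because each such position contains a tied pair $(d,\text{value})$ that the earlier ones do not.

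If $Q$ has $s$ marks in one position, the corresponding switches alternate between red and blue. They therefore contain at least $(s-2)/2$ disjoint pairs consisting of a red switch and the next blue switch. List these pairs, over all positions, as $r_1<b_1<r_2<b_2<\cdots$. It suffices to show that there are at most $n$ pairs. Let $A_j$ be a route that makes $r_j$ red, and let $B_j$ be a route that makes $b_j$ blue. We show that, for each $j$, at least one of $A_j,B_j$ has not appeared with a smaller index.

Suppose that $A_j=A_h$ and $B_j=B_i$ with $h,i<j$. Recall that $Q$ has one position throughout each listed pair. Since $Q$ touches $B_j$ at times $b_i$ and $b_j$, the value $D_{cb}$ is constant along $Q$ on $[r_i,b_j]$. Likewise $D_{ca}$ is constant along $Q$ on $[r_h,b_j]$; this is trivial if $c=a$. Hence $D_{ab}$ has a constant value $y$ along $Q$ on $[r_{\max(h,i)},b_j]$. Two cases arise.
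\begin{itemize}
\item If $i\ge h$, then $B_j$ has $D_{ab}=y$ at times $b_i$ and $b_j$, and hence at time $r_j$. It touches $A_j$ at that time.
\item If $h>i$, then $A_j$ has $D_{ab}=y$ at times $r_h$ and $r_j$, and hence at time $b_h$. It touches $B_h$ at that time.
\end{itemize}
In both cases $A_j$ touches a route of color $b$ at the value $y$. So $A_j$ is $b$-tied at time $r_j$, a contradiction. This proves the claim.

Let $K$ consist of the arcs of positive load that are marked by \emph{every} route using them. The total load of $K$ is at most the number of marks, which is at most $(2+4q^22^q)n^2$.

\medskip\noindent\emph{Choosing colors.}
Let $\Gamma$ be the undirected graph formed by the arcs of positive load outside $K$. We claim that if a route of color $a$ passes through a state $v$, and a route of color $b\ne a$ meets the component of $v$ in $\Gamma$, then the first route is $b$-tied at $v$.

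Suppose not. Over all $a$ and $b$, choose a shortest path $v_0,\dots,v_l$ in $\Gamma$ such that a route of color $a$ is $b$-free at $v_0$ and a route of color $b$ passes through $v_l$. Clearly $l\ge1$. For the $i$th arc of this path, choose a route $Q_i$ that uses it and does not mark it, and let $c_i$ be its color. Put $S:=\{a,b,c_1,\dots,c_l\}$.

Let $d\in S\setminus\{c_i\}$. Some route of color $d$ meets the path, and it does so at distance less than $l$ from one end of the $i$th arc. By minimality, $Q_i$ is $d$-tied at that end. By the first rule, $D_{c_id}$ does not change along the arc. It follows that $v_0,\dots,v_l$ all have the same position $\Phi$ with respect to $S$. The time of $v_0$ is red for $\Phi$ and the time of $v_l$ is blue. Hence there is a switch $t$ of $\Phi$ such that some arc of the path, say the $i$th, joins layers $t-1$ and $t$. By the second rule $Q_i$ marks this arc, a contradiction.

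Finally, on each component of $\Gamma$ let $a(\cdot)$ be the color $a$ of some route that meets it, and color the other states arbitrarily. An arc of the component is used and not marked by some route, say of color $c$. If $c\ne a$, this route is $a$-tied at its ends, so $D_{ca}$ does not change along the arc. In either case the arc is $a$-monotone.
\end{proof}

\subsection{Rounding arc lengths}

A \emph{$\Lambda$-cover} is a vector $\ell\ge0$ of arc lengths under which every closed route has length at least $\Lambda$. It yields the valid inequality $\ell\cdot x\ge\Lambda$. For $x\in\CL(\G)$, let $\varphi(x)$ be the largest total weight of a nonnegative combination $y\le x$ of closed routes. Then $\varphi(x)\le1$, with equality if and only if $x\in\MP(\G)$. By LP duality,
\begin{equation}\label{dual}
\Lambda\varphi(x)=\min\{\ell\cdot x:\ \ell\text{ is a $\Lambda$-cover}\}.
\end{equation}

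\begin{prop}\label{prop:round}
For each $w$ there is a constant $\kappa_w$ with the following property. For every cycle of cliques of width $w$, every $x\in\CL(\G)$ and every positive integer $\Lambda$, some integer $\Lambda$-cover $\tilde\ell$ satisfies
$\tilde\ell\cdot x\le\Lambda\varphi(x)+\kappa_w\sqrt N$.
\end{prop}
\begin{proof}
Let $y$ and $\ell$ be optimal for the two sides of~\eqref{dual}. We use $q=2^w+1$ colors: the assignments $c$ of $S_0$ and an extra color $*$. Let $y^c$ be the part of $y$ formed by routes with values $c$ on $S_0$. Let $\pi_c(v)$ be the minimum of $\Lambda$ and the $\ell$-distance to $v$ from the initial states with values $c$ on $S_0$. Put $y^*:=x-y$ and $\pi_*:=0$.

For every color $c$ and every arc $e=uv$ we have $\pi_c(v)-\pi_c(u)\le\ell_e$. Equality holds if $y^c_e>0$, by complementary slackness. Indeed, the routes in $y$ have length exactly $\Lambda$ and so are shortest paths, while $\ell_e=0$ whenever $y^*_e>0$. Thus the arcs in the support of $y^c$ are $c$-monotone.

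Let $\nu:=\lceil\sqrt N\rceil$. By integrality of network flows, each flow $\nu y^c$ can be turned into an integer flow by rounding its value and each of its entries up or down. Decompose these flows into $n\le\nu+q$ colored routes. For every arc, $\nu x_e$ is at most its load plus $q$.

Apply Lemma~\ref{lem:label} and define $\theta(v):=\pi_{a(v)}(v)$. Call an arc $e=uv$ \emph{balanced} if $\ell_e=\theta(v)-\theta(u)$. Every arc of positive load outside $K$ is balanced. Hence the sum of $x_e$ over the unbalanced arcs is at most
\begin{equation}\label{unbal}
\frac{(2+4q^22^q)(\nu+q)^2+qN}{\nu}=O(\sqrt N),
\end{equation}
where the constant depends only on $w$. For $e=uv$, define the integer
$$
\tilde\ell_e:=\lceil\ell_e-\theta(v)+\theta(u)\rceil+\lfloor\theta(v)\rfloor-\lfloor\theta(u)\rfloor
=\ell_e+\{\theta(u)\}-\{\theta(v)\}+r_e.
$$
Here $\{\cdot\}$ denotes the fractional part, $0\le r_e<1$, and $r_e=0$ on balanced arcs. Along a path the fractional parts telescope to a number in $(-1,1)$. So $\tilde\ell_e>-1$ for every arc, and every closed route has $\tilde\ell$-length greater than $\Lambda-1$. By integrality, $\tilde\ell$ is a $\Lambda$-cover. Since $x$ is a convex combination of routes, $\tilde\ell\cdot x\le\ell\cdot x+1+r\cdot x$, and $r\cdot x$ is at most~\eqref{unbal}.
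\end{proof}

\subsection{Counting rounds}

We need two more facts. The first bounds the covers needed to describe $\MP(\G)$. The second adapts a standard argument on faces (see~\cite{ES}).

\begin{lemma}\label{lem:size}
Every $x\in\CL(\G)\setminus\MP(\G)$ violates $\ell\cdot x\ge\Lambda$ for some positive integer $\Lambda\le2^{(2^{w+1}+1)N}$ and some integer $\Lambda$-cover $\ell$.
\end{lemma}
\begin{proof}
Introduce variables $\ell_e\ge0$ and $\pi_c(v)\ge0$, where $c\in\{0,1\}^{S_0}$. Require $\pi_c(v)-\pi_c(u)\le\ell_e$ for every arc $e=uv$. Require also that $\pi_c=0$ at the initial states, and $\pi_c\ge1$ at the final states, that have values $c$ on $S_0$. This polyhedron projects onto the set of $1$-covers. By~\eqref{dual}, it has a vertex with $\ell\cdot x<1$. There are at most $(2^{w+1}+1)N$ variables, and each constraint has at most three nonzero coefficients, all equal to $\pm1$. By Cramer's rule and Hadamard's inequality, the vertex has a common denominator $\Lambda$ within the stated bound. Multiply $\ell$ by $\Lambda$.
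\end{proof}

\begin{lemma}\label{lem:step}
Let $R\subseteq\CL(\G)$ be a rational polytope. Let $g$ be an integral affine function that is nonnegative on $\MP(\G)$, and let $k$ be a positive integer. If $g\ge-k$ on $R$, then $g\ge-k+1$ on $R^{(w+1)}$.
\end{lemma}
\begin{proof}
We use the fact that $F^{(1)}=P^{(1)}\cap F$ for every face $F$ of a rational polytope $P$~\cite{Sch}. Let $F:=R\cap\{g=-k\}$. Let $F_j$ be any face of $F$ obtained by fixing all but $j$ of the variables $z_u$, $u\in S_0$, to binary values. We show by induction that $F_j^{(j)}=\emptyset$.

A point of $F_0$ is a convex combination of routes that all start and end with the same values on $S_0$. These routes are closed, so $g\ge0$ at the point. Hence $F_0=\emptyset$. For $j\ge1$, let $z_u$ be one of the variables not fixed. By induction, $0<z_u<1$ on $F_j^{(j-1)}$, so one more round leaves the empty set.

For $j=w$ we get $R^{(w)}\cap F=\emptyset$. Thus $g+k-1>-1$ on $R^{(w)}$, and the statement follows.
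\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:upper}
For a cycle of cliques of width $w$ and size $N$, the Chv\'atal rank of $\CL(\G)$ is $O(N^{3/2})$, where the constant depends only on $w$.
\end{theorem}
\begin{proof}
Let $H:=\lceil\kappa_w\sqrt N\rceil$. Say that \emph{stage $j$} has been reached if the current relaxation satisfies $\ell\cdot x\ge\Lambda$ for all positive integers $\Lambda\le2^j$ and all integer $\Lambda$-covers $\ell$. Since $\ell\cdot x\ge0$ on $\CL(\G)$, Lemma~\ref{lem:step} shows that stage $0$ is reached after $w+1$ rounds.

Let $x$ be feasible at stage $j$. Proposition~\ref{prop:round} with $\Lambda=2^j$ gives $\varphi(x)\ge1-H/2^j$. By~\eqref{dual}, every $\Lambda$-cover with $\Lambda\le2^{j+1}$ then satisfies $\ell\cdot x\ge\Lambda-2H$. By Lemma~\ref{lem:step}, stage $j+1$ is reached after $2H(w+1)$ further rounds. By Lemma~\ref{lem:size}, the relaxation equals $\MP(\G)$ at stage $(2^{w+1}+1)N$.
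\end{proof}

\section{The lower bounds}\label{sec:lower}

We start with a linear system made of $k$ blocks, on which integer vectors of moderate size have a large total residual. We show that if $W$ closed routes test all of its equations, then the Chv\'atal rank is $\Omega(k^2/W)$. We then place the blocks so that each route tests many of them. Throughout this section, $\delta:=1/20$ and $[k]:=\{1,\dots,k\}$.

\subsection{A linear system}

\begin{lemma}\label{lem:dio}
For every $k\ge8$ there is $b\in\{0,1\}^k$ with the following property. If $\lambda_0,\dots,\lambda_k$ and $\mu_0,\dots,\mu_k$ are integers with $\mu_0=0$ and $1\le\lambda_0\le2^{\delta k}$, then
$$
\Delta(\lambda,\mu):=\sum_{i=1}^k\Big(|\lambda_i-\lambda_{i-1}|+|3\mu_i-\mu_{i-1}-b_i\lambda_i|\Big)\ \ge\ \delta\min\{\lambda_0,k\}.
$$
\end{lemma}
\begin{proof}
Suppose that the inequality fails for $b,\lambda,\mu$. Put $f_i:=\lambda_i-\lambda_{i-1}$ and $f'_i:=3\mu_i-\mu_{i-1}-b_i\lambda_i$. Then $|\lambda_i-\lambda_0|\le\delta\lambda_0$ for all $i$, and
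\begin{equation}\label{digits}
\sum_{i=1}^k3^{i-1}\lambda_ib_i=3^k\mu_k-\sum_{i=1}^k3^{i-1}f'_i.
\end{equation}
Each number $3^{i-1}\lambda_i$ exceeds the sum of the preceding ones. Hence $b$ is determined by $(\lambda_0,\mu_k,f,f')$.

By~\eqref{digits}, $|\mu_k|\le(1+\delta)\lambda_0/2+\delta\lambda_0/3\le\lambda_0$. So there are at most $3\cdot2^{2\delta k}$ choices for $(\lambda_0,\mu_k)$. The vector $(f,f')\in\Z^{2k}$ has $\ell_1$-norm at most $\delta k$, and the number of such vectors is at most
$$
16^{\delta k}\sum_{y\in\Z^{2k}}16^{-\|y\|_1}=16^{\delta k}(17/15)^{2k}\le2^{4\delta k+k/2}.
$$
Therefore the property fails for at most $3\cdot2^{0.8k}<2^k$ vectors $b$.
\end{proof}

Fix such a vector $b$. For $i\in[k]$, introduce unknowns $X_i^0,\dots,X_i^4$ and $Y_i^0,\dots,Y_i^3$. Introduce also $X_0^0$ and $X_0^1$, and let $X_0^2$ be another name for $X_0^0$. \emph{Block $i$} consists of seven equations:
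\begin{equation}\label{block}
\begin{aligned}
X_{i-1}^1-X_{i-1}^0&=Y_i^1-Y_i^0, &\qquad X_i^1-X_i^0&=Y_i^1-Y_i^0,\\
X_{i-1}^2-X_{i-1}^0&=Y_i^2-Y_i^0, & X_i^4-X_i^{b_i}&=Y_i^2-Y_i^0,\\
X_i^2-X_i^0&=Y_i^3-Y_i^0, & X_i^3-X_i^2&=Y_i^3-Y_i^0,\\
X_i^4-X_i^3&=Y_i^3-Y_i^0.
\end{aligned}
\end{equation}
Give the unknowns arbitrary values, and put $\lambda_i:=X_i^1-X_i^0$ and $\mu_i:=X_i^2-X_i^0$. Let $\varepsilon_1,\dots,\varepsilon_7$ be the residuals of~\eqref{block} in reading order, each taken as left side minus right side. Then
$$
\lambda_i-\lambda_{i-1}=\varepsilon_2-\varepsilon_1,\qquad
3\mu_i-\mu_{i-1}-b_i\lambda_i=\varepsilon_4-\varepsilon_3+2\varepsilon_5-\varepsilon_6-\varepsilon_7.
$$
Consequently,
\begin{equation}\label{resid}
\Delta(\lambda,\mu)\le2\cdot(\text{sum of the absolute residuals of all $7k$ equations}).
\end{equation}

The system has real solutions in which each block can be shifted freely. Choose \emph{anchors} $p^1,\dots,p^k\in\R^3$, and put $p^0:=p^1$ and $p^{k+1}:=p^k$. Define $\mu^*_0:=0$ and $\mu_i^*:=(\mu^*_{i-1}+b_i)/3\in[0,\frac12]$. The \emph{reference solution} is
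\begin{align*}
(X_i^0,\dots,X_i^4)&=(p^i_1-p^i_2)\mathbf 1+(0,\,1,\,\mu_i^*,\,2\mu_i^*,\,3\mu_i^*),\\
(Y_i^0,\dots,Y_i^3)&=(p^i_2-p^i_3)\mathbf 1+(0,\,1,\,\mu_{i-1}^*,\,\mu_i^*),
\end{align*}
where for $i=0$ only $X_0^0$ and $X_0^1$ are used. It satisfies~\eqref{block} and has $X_0^1-X_0^0=1$.

\subsection{From routes to Chv\'atal rank}

We attach to the system a collection of \emph{sites}, called corners and gates. Each site has a point in $\R^3$. Every equation in~\eqref{block} can be written as $X+Y=X'+Y'$. We give it two \emph{corners}, one for $(X,Y)$ and one for $(X',Y')$. The point of the corner $(X,Y)$ is $(X,0,-Y)$, evaluated at the reference solution.

There is one \emph{gate} for each unknown and one for each equation. Each corner is \emph{linked} to the gates of its two unknowns and to the gate of its equation. A gate has two colors, and takes the point of one of the corners linked to it:
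\begin{itemize}
\item the gate of an unknown $X$ has colors $1,2$, and takes a corner with the largest $Y$;
\item the gate of an unknown $Y$ has colors $2,3$, and takes a corner with the smallest $X$;
\item the gate of an equation has colors $1,3$, and takes a corner with the largest $X$.
\end{itemize}
The displacement from a corner to a linked gate is $(0,0,-s)$, $(-s,0,0)$ or $(s,0,s)$, respectively, with $s\ge0$. Hence the move is monotone for both colors of the gate.

A \emph{task} is a link together with one of the two colors of its gate. It belongs to the block of its corner. Each block has $14$ corners and so has $28$ tasks of each color.

A \emph{realization} in a cycle of cliques is a family of closed routes with colors in $\{1,2,3\}$, together with a point $\pi(v)\in\R^3$ for each state that they visit, such that:
\begin{itemize}
\item[(i)] The routes of color $c$ use only $c$-monotone arcs and start at a common state $s_c$, where $s_1,s_2,s_3$ are distinct.
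\item[(ii)] Each site is assigned a state that has the same point.
\item[(iii)] Each task is assigned a subpath of a route of its color, leading from the state of its corner to the state of its gate. The subpaths assigned on one route are arc-disjoint.
\end{itemize}
We call a polytope $R\supseteq\MP(\G)$ a \emph{$B$-relaxation} if it is defined by integral inequalities in which every variable $z_p$ has a coefficient of absolute value at most $B$.

\begin{prop}\label{prop:rank}
Suppose that a cycle of cliques of size $N$ has a realization with $k\ge8$ blocks and $W$ routes, and that $\max\{k,2NB\}\le2^{\delta k/2}$. Then every $B$-relaxation has Chv\'atal rank at least $\delta^2k^2/(12W)$. Moreover, $\MP(\G)$ has a facet such that every integral inequality defining it has a coefficient of absolute value at least $2^{\delta k}/(2N)$.
\end{prop}
\begin{proof}
We identify sites with their states, and denote by $t_c$ the copy of $s_c$. Let $x^0\in\MP(\G)$ be the average of the $W$ routes. For $j\in\{0,1\}$ and $c\in\{1,2\}$, choose a route of color $c$ through the gate of $X_0^j$, and let $I_{jc}$ be its part up to that gate. Define
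$$
d:=I_{11}-I_{12}-I_{01}+I_{02}.
$$
The net flow of $d$ is zero at every state, so $x^0-\varepsilon d\in\A$ for all $\varepsilon$. We refer to $g\cdot d$ as the \emph{slope} of an inequality $g\cdot x\ge0$. Adding $d$ changes each $z_p$ by at most two. Hence the slope of an inequality is at most $2N$ times the largest absolute value of its coefficients in the variables $z$.

\medskip\noindent\emph{Step 1: $x^0-\varepsilon d\notin\MP(\G)$ for all $\varepsilon>0$.}
On each arc $e=uv$ used by the realization, put $g^*_e:=\max_c(\pi_c(v)-\pi_c(u))$, and then subtract $\pi_c(t_c)-\pi_c(s_c)$ if $u=s_c$. A closed route that consists of such arcs runs from some $s_c$ to $t_c$, so its $g^*$-length is nonnegative. Give the other arcs a weight so large that $g^*\cdot x\ge0$ is valid for $\MP(\G)$. By~(i), we have $g^*\cdot x^0=0$. Also $g^*\cdot I_{jc}=\pi_c(v)-\pi_c(t_c)$, where $v$ is the gate of $X_0^j$. At this gate, $\pi_1-\pi_2$ is the reference value of $X_0^j$. Hence $g^*\cdot d=1$, and Step~1 follows.

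\medskip\noindent\emph{Step 2: if $g\in\Z^N$, the inequality $g\cdot x\ge0$ is valid for $\MP(\G)$, and its slope $\sigma$ satisfies $1\le\sigma\le2^{\delta k}$, then}
\begin{equation}\label{slack}
g\cdot x^0\ge\frac{\delta\min\{\sigma,k\}}{4W}.
\end{equation}
Let $G:=W\,g\cdot x^0$ be the total $g$-length of the routes. Let $h_c(v)$ be the least $g$-length of a path from $s_c$ to $v$. For a subpath from $u$ to $v$ of a route of color $c$, define its \emph{excess} as its $g$-length minus $(h_c(v)-h_c(u))$. Excesses are nonnegative and additive along a route. Since $h_c(t_c)\ge0$ by validity, the excess of a whole route is at most its length. By~(iii), the excesses of all tasks sum to at most $G$.

Give each unknown $X$ the integer value of $h_1-h_2$ at its gate, and each unknown $Y$ the value of $h_2-h_3$ at its gate. Along a link whose gate has colors $c,c'$, the function $h_c-h_{c'}$ changes by the difference of the excesses of its two tasks. At a corner $(X,Y)$ we have $(h_1-h_2)+(h_2-h_3)=h_1-h_3$. Hence $X+Y$ differs from the value of $h_1-h_3$ at the gate of the equation by at most the total excess of the six tasks of this corner. The same holds for $X'+Y'$. So the absolute residuals of all equations sum to at most $G$, and $\Delta(\lambda,\mu)\le2G$ by~\eqref{resid}.

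Each path $I_{jc}$ has excess in $[0,G]$, so $|\sigma-\lambda_0|\le2G$. Replacing $\lambda_0$ by $\sigma$ therefore leaves $\Delta\le4G$. Lemma~\ref{lem:dio} now gives~\eqref{slack}.

\medskip\noindent\emph{Step 3: counting rounds.}
We argue as in Lemma~3 of~\cite{RS}. Let $H:=\delta k/(4W)$, and define $x(s):=x^0-(H/s)d$ for $k\le s\le2^{\delta k}$. We first note that
\begin{equation}\label{safe}
x(s)\text{ satisfies every valid integral inequality of slope }\sigma\le s.
\end{equation}
This is clear for $\sigma\le0$. Otherwise it follows from~\eqref{slack} and $\min\{\sigma,k\}\ge k\sigma/s$. In particular, $x(2^{\delta k/2})$ lies in every $B$-relaxation $R$.

Suppose that $x(s)\in R^{(r)}$ and $s':=s(1+1/H)\le2^{\delta k}$. Then $x(s')\in R^{(r)}$ by convexity. Let $g\cdot x\ge0$ be a CG cut for $R^{(r)}$, with slope $\sigma$. If $\sigma\le s'$, then $x(s')$ satisfies the cut by~\eqref{safe}. If $\sigma>s'$, then
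$$
g\cdot x(s')=g\cdot x(s)+H\sigma\Big(\frac1s-\frac1{s'}\Big)>-1+H\Big(\frac{s'}s-1\Big)=0.
$$
Hence $x(s')\in R^{(r+1)}$. For $r\le H\delta k/3$ we have $(1+1/H)^r\le\exp(\delta k/3)\le2^{\delta k/2}$. So for all such $r$ the polytope $R^{(r)}$ contains some $x(s)$, which lies outside $\MP(\G)$ by Step~1. This proves the bound on the rank.

Finally, $x(2^{\delta k})$ violates some facet of $\MP(\G)$. By~\eqref{safe}, every integral inequality defining this facet has slope greater than $2^{\delta k}$.
\end{proof}

\subsection{Scheduling the tasks}\label{sec:tokens}

Both realizations are obtained from colored \emph{tokens} that move in $\R^3$. Give each block a time $\tau_i\in[T]$, with $\tau_{i+1}-\tau_i\in\{0,1\}$. A corner has the time of its block. The time of a gate is one more than the latest time of a corner linked to it. A gate is linked to corners of at most two consecutive blocks. Hence a task of block $i$ starts at time $\tau_i$ and ends at time $\tau_i+1$ or $\tau_i+2$.

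For each color $c$, we partition the blocks into \emph{chains}, along which the time increases by at least $12$ at each step. Each chain receives $28$ tokens of color $c$. The $j$th token performs the $j$th task of color $c$ in every block of the chain. The location of a token at times $0,\dots,T+2$ is as follows.
\begin{itemize}
\item At the start of a task it is at the point of the corner. From the next time until the end of the task, it is at the point of the gate.
\item Between two tasks it stays at a \emph{waiting point}. Unless specified otherwise, this is the point of the gate just visited.
\item Before its first task it is at $-M\mathbf e_c$, and after its last task it is at $M\mathbf e_c$. Here $\mathbf e_c$ is the $c$th unit vector, and $M$ is so large that the first and last moves are $c$-monotone.
\end{itemize}
Only the moves between tasks remain to be checked for monotonicity. Define the \emph{$c$-margin} of $y\in\R^3$ as $\min_{c'\ne c}(y_c-y_{c'})$. A move is $c$-monotone if and only if its displacement has nonnegative $c$-margin. Let
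$$
\rho_i:=2+\max\{\|p^{i-1}-p^i\|_1,\ \|p^{i+1}-p^i\|_1\}.
$$
A site in a task of block $i$ has a point $(X,0,-Y)$, where $X$ and $Y$ are reference values of unknowns with subscripts in $\{i-1,i,i+1\}$. Thus $X$ is within $\rho_i$ of $p^i_1-p^i_2$, and $Y$ is within $\rho_i$ of $p^i_2-p^i_3$. It follows that, at either end of a move,
\begin{equation}\label{margin}
\text{replacing $p^i$ by the point of such a site changes each margin by at most $2\rho_i$.}
\end{equation}

In the constructions below, no clique contains another, and each node lies in an interval of fewer than $m/3$ cliques. Such intervals intersect in intervals, and have a common element whenever they intersect pairwise. So we obtain cycles of cliques with $Z=\emptyset$, and the cliques are exactly the maximal cliques of the UGM.

\subsection{First construction: cliques of logarithmic size}

We use the following classical result on permutation networks.

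\begin{lemma}[\cite{Benes}]\label{lem:benes}
Every permutation of $\{0,1\}^r$ is a composition of $2r-1$ permutations, the $j$th of which changes only coordinate $\min\{j,2r-j\}$.
\end{lemma}

\begin{theorem}\label{thm:log}
There are cycles of cliques of width two and arbitrarily large size $N$, with cliques of $O(\log N)$ nodes, for which every $2^{\sqrt N}$-relaxation has Chv\'atal rank $\Omega((N/\log N)^{3/2})$.
\end{theorem}
\begin{proof}
Let $n$ be large and $k=n^2$. Place the blocks on the grid $[n]^2$ row by row, reversing the direction in every second row. The block in row $\alpha$ and column $\beta$ has time $\alpha$ and anchor $(\alpha,-\beta,\beta)$. Then $\rho_i\le4$ for all $i$.

The chains of colors $1$, $2$ and $3$ are the maximal progressions in the grid with steps $(16,0)$, $(16,-32)$ and $(16,32)$, respectively. The anchor changes by $(16,0,0)$, $(16,32,-32)$ and $(16,-32,32)$. In each case the margin for the color of the chain is $16$. By~\eqref{margin}, all moves are monotone. There are at most $48n$ chains of each color, so there are $W=\Theta(n)$ tokens.

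At each time $t\in[n+1]$ we divide the tokens into groups. For every site of time $t$, the tokens whose task starts or ends at this site form one group. Each other token forms a group by itself. The tokens of a group are at the same point. A site lies on at most seven links, so a group has at most $14$ tokens. Let $r:=\lceil\log_2W\rceil$. At time $t$, give the tokens distinct \emph{addresses} in $\{0,1\}^{r+4}$ whose first $r$ bits identify the group.

We now build the cliques. The change of addresses from time $t$ to time $t+1$ extends to a permutation of $\{0,1\}^{r+4}$. By Lemma~\ref{lem:benes}, it is a composition of $2r+7$ permutations, each changing only one coordinate. For each of these we create a clique of $r+5$ nodes. It contains $r+4$ nodes that hold the current address, and one new node that holds the new value of the coordinate. It shares with the next clique the $r+4$ nodes that hold the new address. The exception is the last of the $2r+7$ cliques, which shares only the $r$ nodes that hold the group at time $t+1$. The next sequence of cliques starts with four new nodes for the other address bits. To close the cycle, take a set $S_0$ of two new nodes. The first clique consists of $S_0$ and the $r$ group nodes of time $1$. The last consists of $S_0$ and the $r$ group nodes of time $n+1$.

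Assign distinct values on $S_0$ to the three colors. Each token then defines a closed route. The initial and final states of color $c$ get the points $-M\mathbf e_c$ and $M\mathbf e_c$. A state that represents a group gets the point of the group. Any other visited state lies between times $t$ and $t+1$ for some $t$, and belongs to a single token; it gets the point of that token at time $t$. Assigning each site the state of its group gives a realization.

The cycle has width two, and $N=n(2r+7)2^{r+5}+2^{r+3}=\Theta(n^2\log n)$. For large $n$, Proposition~\ref{prop:rank} applies with $B=2^{\sqrt N}$. It gives rank $\Omega(k^2/W)=\Omega(n^3)=\Omega((N/\log N)^{3/2})$.
\end{proof}

\subsection{Second construction: cliques of bounded size}

To keep the cliques small, the tokens may occupy only a bounded number of points at a time. We achieve this by letting them share waiting points, at the price of using more tokens.

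\begin{theorem}\label{thm:bounded}
Let $n$ be large and $m=n^3+2$. Let $S_0,\dots,S_{m-1}$ be disjoint sets with $|S_0|=2$ and $|S_t|=10$ for $1\le t\le m-1$, and put $S_m:=S_0$. Consider the cycle of cliques $C_t:=S_{t-1}\cup S_t$, $t\in[m]$, which has width two and size $N=\Theta(m)$. Every $2^{\sqrt N}$-relaxation has Chv\'atal rank $\Omega(N^{4/3})$. Moreover, $\MP(\G)$ has a facet such that every integral inequality defining it has a coefficient of absolute value $2^{\Omega(N)}$.
\end{theorem}
\begin{proof}
Let $k=n^3$. Identify the blocks with the triples $(\alpha,\beta,\gamma)\in[n]^3$ in lexicographic order. The $i$th block has time $i$ and anchor $(16n^2\alpha,\,4n\beta,\,\gamma)$.

Each of the $2n^2$ blocks with $\gamma\in\{1,n\}$ forms a chain by itself in every color. The other blocks have $\rho_i=3$, and we partition them into maximal chains as follows.
\begin{itemize}
\item In color $3$, a step increases $\gamma$ by $12$. The anchor changes by $(0,0,12)$, whose $3$-margin is $12$.
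\item In color $2$, a step increases $\beta$ by one. The waiting point after block $(\alpha,\beta,\gamma)$ is $(16n^2\alpha,\,4n\beta+2n,\,0)$. The displacements from the first anchor to this point, and from there to the next anchor, are $(0,2n,\mp\gamma)$. Their $2$-margins are at least $n$.
\item In color $1$, a step increases $\alpha$ by one. The waiting point is $(16n^2\alpha+8n^2,\,0,\,0)$. The two displacements are $(8n^2,\mp4n\beta,\mp\gamma)$. Their $1$-margins are at least $4n^2$.
\end{itemize}
By~\eqref{margin}, all moves are monotone for $n\ge12$. There are $O(n^2)$ chains, and hence $W=O(n^2)$ tokens.

We count the points occupied at a time $t$. A token that is performing a task does so in block $t-2$, $t-1$ or $t$, so there are at most $3\cdot84=252$ such tokens. A token of color $3$ that is between two tasks had its last task in one of the previous $11$ blocks, so there are at most $11\cdot28=308$ of these. A token of color $2$ that is between tasks had its last task in one of the previous $n$ blocks. These blocks have at most two values of $(\alpha,\beta)$, so these tokens occupy at most two points. Similarly, the tokens of color $1$ that are between tasks occupy at most two points. All other tokens are at one of the six points $\pm M\mathbf e_c$. In total, at most $570\le2^{10}$ points are occupied.

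For $1\le t\le m-1$, represent the points occupied at time $t$ by distinct assignments of $S_t$. Represent the three colors by distinct assignments of $S_0$, with points $-M\mathbf e_c$ in layer $0$ and $M\mathbf e_c$ in layer $m$. Since $S_{t-1}$ and $S_t$ are disjoint, any two states in consecutive layers are joined by an arc. Thus each token defines a closed route. Assigning each site the state that represents its point at its time gives a realization. For large $n$, Proposition~\ref{prop:rank} applies with $B=2^{\sqrt N}$. It gives rank $\Omega(k^2/W)=\Omega(n^4)=\Omega(N^{4/3})$, and a facet with a coefficient of absolute value at least $2^{\delta k}/(2N)=2^{\Omega(N)}$.
\end{proof}

\end{document}
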